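# The Cost of Capacity Revisions in Safe Pricing with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— A coordinator who prices a shared resource must learn how users respond while keeping demand within time-varying capacities. For $n$ users whose responses are unknown combinations of $m$ known monotone functions, Hutchinson, Turan and Alizadeh give a safe mechanism with regret $\mathcal O(nm\log(T)\sqrt T)$. Their guarantee survives when an unknown rule revises the capacities in light of past meter readings. We show that such revisions limit how far it can be improved. Let the allowed failure probability be $1/T$, let $m\ge18$, and let $T\ge\max(n,m^{12})$ be large. If the schedule is announced in $B\le m^{1/3-\varepsilon}$ installments and $T$ is polynomial in $m$, every safe mechanism has worst-case regret $\Omega(n\sqrt{BmT}\log T)$. A mechanism that discards its data at every revision matches this up to a constant on a class containing our examples, in which the parameters are positive and approximately known and the price floors do not bind. With unrestricted revisions we obtain $\Omega(nm^{2/3}\sqrt T)$. With no revisions we obtain $\Omega(n\sqrt{mT}\log T)$, so the original dependence on $T$ is optimal at this failure probability.**

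## I. Introduction

The capacity that a network can offer often depends on how it has been used. Transformer ratings reflect recent loading, storage is drained by past demand, and operators issue new limits after inspecting meter data. A pricing mechanism that takes these limits as input should remain safe however they were produced.

The mechanism of Hutchinson, Turan and Alizadeh [1] has this property. Although [1] lists the capacities as inputs known in advance, its analysis never uses that fact. Its regret is linear in the number $m$ of basis functions, which looks wasteful. Each user receives a scalar price, so the available feature vectors lie on one fixed monotone curve, and polynomially many points approximate that curve well. For linear bandits with so few actions, the usual dependence on the dimension is $\sqrt m$ [6], [7].

We show that this improvement is impossible once capacities can react to the readings. A revision rule can use the noise to decide which capacity levels appear next. The resulting selection effect makes a dangerous parameter produce almost the same history as a harmless one. A safe mechanism must allow for this possibility, and it pays for doing so even when the capacities do not in fact react.

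Our contributions are as follows, stated for failure probability $1/T$, $m\ge18$ and large $T\ge\max(n,m^{12})$:

- We prove a regret lower bound of $\Omega(n\sqrt{BmT}\log T)$ for schedules announced in $B\le m^{1/3-\varepsilon}$ installments, with $T$ polynomial in $m$. With no restriction on $B$ and no upper limit on $T$, we prove $\Omega(nm^{2/3}\sqrt T)$.
- We match the first bound on *calibrated* systems (Assumption 4), which include our examples, by restarting at every revision. In this range, retaining data across revisions improves the minimax regret by at most a constant factor.
- In the unmodified model of [1], we prove $\Omega(n\sqrt{mT}\log T)$. Neither the factor $n$ nor the factor $\log(T)\sqrt T$ in [1] can be reduced.

**Related work:** We draw on (1) safe learning, (2) linear bandits and (3) inference from adaptively collected data.

1) *Safe learning:* The journal version [2] of [1] treats fixed capacities with constraint coefficients of either sign and obtains $\tilde{\mathcal O}(T^{2/3})$ regret. Safe linear bandits are studied in [3], [4], and [4] includes a lower bound in terms of the slack of a known safe action. Our proof uses the familiar principle that a safe learner must avoid any action that is unsafe in an indistinguishable environment; see [5] for a general formulation.

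2) *Linear bandits:* For small action sets chosen by an oblivious adversary, the minimax regret is $\sqrt{mT}$ up to logarithms [6], [7]. We borrow from [7] the use of geometrically growing features to gain a factor $\sqrt{\log T}$. Our upper bound follows the optimistic analysis of [8], as does [1]. The closest work on adaptivity is that of Jin [9], who gives nearly matching regret bounds when an adaptive adversary presents arbitrary action sets. Those bounds do not apply here, because our adversary cannot choose features. It only moves a scalar threshold along a curve announced in advance.

3) *Adaptive inference:* Adaptive covariates can make a linear functional harder to estimate by a dimension-dependent factor [10], [11], [12]. These lower bounds concern one estimate at the end of an experiment. For regret we need many more than $m$ estimates to be hard along the same run, using only polynomially many distinct covariates. Our device is a form of informative dropout [13], which is known to be capable of mimicking uninformative dropout [14]. We combine it with the mutually unbiased bases of [15]. We know of no earlier polynomial separation between reactive and non-reactive constraints for a fixed one-dimensional action set.

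**Paper Organization:** Section II gives the model. Section III constructs the hard system, and Section IV proves the lower bound. Section V presents the matching algorithm and the resulting rates.

**Notations:** We write $[n]=\{1,\dots,n\}$, $\|z\|$ for the Euclidean norm, and $\|z\|_V=\sqrt{z^TVz}$. Inequalities between vectors are entrywise. The all-ones vector is $\mathbf 1$ and the $v$th coordinate vector is $\mathbf e_v$. Logarithms are natural unless a base is shown.

## II. Problem Setup

We use the model of [1] and make explicit when the capacities are chosen.

### A. The Individual User Problem

At step $t\in[T]$, user $i\in[n]$ is offered a price $\gamma_i^t\ge\Gamma_i$. Its consumption and meter reading are

$$x_i^t=h_i(\gamma_i^t)^T\theta_i^*,\qquad \bar x_i^t=x_i^t+\mu_i^t .$$

The parameter $\theta_i^*$ is an unknown element of a known set $\Theta_i\subseteq\mathbb R_+^m$.

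**Assumption 1.** *Each $h_i:\mathbb R\to\mathbb R_+^m$ is known, continuous and non-increasing, and vanishes at some price $\bar\gamma_i\ge\Gamma_i$. Also, $\|h_i(\gamma)\|\le L$ for all $\gamma$, and $\|\theta\|\le S$ for all $\theta\in\Theta_i$.*

**Assumption 2.** *Given everything that precedes the readings of step $t$, each $\mu_i^t$ has mean zero and is $\sigma$-subgaussian.*

### B. The Central Coordinator's Problem

Consumption must satisfy

$$\sum_{i=1}^n a_{ji}x_i^t\le c_j^t,\qquad j\in[p],\ t\in[T],\tag{1}$$

where the $a_{ji}\ge0$ are known and $c^t$ belongs to a known set $\mathcal C\subseteq\mathbb R_+^p$. User $i$ is assigned a known utility $f_i$.

**Assumption 3.** *Each $f_i$ is $M$-Lipschitz.*

Let $\check x^t$ maximize $\sum_if_i(x_i)$ among the consumption vectors that satisfy (1) at step $t$ and are induced by allowed prices. The regret is

$$R_T=\sum_{t=1}^T\sum_{i=1}^n\big[f_i(\check x_i^t)-f_i(x_i^t)\big].$$

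The horizon is divided into $B$ known consecutive *periods*. At the start of each period, all capacities for that period are announced. They are produced by a *capacity rule*, which is a possibly randomized function of past prices, readings and capacities. The case $B=1$ is the setting of [1].

We call the known data a *system*. The parameters, the capacity rule and the noise law form the unknown *environment*. A possibly randomized mechanism is *$\delta$-safe* for a system if, in every environment, all the constraints (1) hold with probability at least $1-\delta$. In particular, it must handle every pairing of a parameter with a rule.

At step $t$, the algorithm of [1] reads only $c^t$. Theorems 2 and 3 of [1] follow pathwise from a confidence event that is valid for any predictable prices. That algorithm is therefore $\delta$-safe for every $B$. Its regret is $\mathcal O(nm\log(T)\sqrt T)$ when $\delta=1/T$, $n\le T$ and $L,S,\sigma,M$ are constants.

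Throughout, we write

$$\lambda=\log(1/\delta),\qquad \iota=\log(6nmT/\delta).$$

## III. A Hard Price Response System

Let $m\ge18$, $\delta\le0.01$ and $0<\sigma\le LS$. Let $B$ and $\Lambda$ be positive integers such that

$$\sqrt T\ge C\,8^\Lambda m^5\iota^2,\tag{2}$$

$$B=1\quad\text{or}\quad C\,B^3\,4^\Lambda\lambda\log m\le m,\tag{3}$$

where $C$ is a sufficiently large universal constant. The integer $\Lambda$ will count feature scales.

Every user has utility $f_i(x)=Mx$, price floor $\Gamma_i=0$ and its own constraint $x_i^t\le c_i^t$. All noise variables in the lower bound are independent $N(0,\sigma^2)$. The users share the same basis functions, so we describe one user and drop the index $i$.

**Features.** Let $q$ be the largest prime not exceeding $m/6$, and let $d=3q$. Then $q$ is odd, and $q>m/12$ by Bertrand's postulate. Condition (3) gives $B\le\min(q,m^{1/3})$. With $\zeta$ a primitive $q$th root of unity, define

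$$g_{b,v}=q^{-1/2}\big(\zeta^{br^2+vr}\big)_{r\in[q]}\in\mathbb C^q\cong\mathbb R^{2q},\qquad b\in[B],\ v\in[q].$$

Characters are orthogonal, and a nondegenerate quadratic Gauss sum has modulus $\sqrt q$. Hence the real inner products satisfy

$$g_{b,v}^Tg_{b,v'}=\mathbb 1\{v=v'\},\qquad |g_{b,v}^Tg_{b',v'}|\le q^{-1/2}\quad(b\ne b').\tag{4}$$

Number the $K=Bq\Lambda$ triples $(b,v,\ell)\in[B]\times[q]\times[\Lambda]$ lexicographically by $k\in[K]$. Set

$$z_0=0,\qquad z_k=2^{\ell-\Lambda}(g_{b,v},\mathbf e_v)\in\mathbb R^d .$$

**Basis functions.** We place these features on a monotone curve. Let

$$G=\frac{LS}{16(K+1)},\qquad U=4G(K+1)=\frac{LS}4,\qquad \bar\theta=\frac S{\sqrt{8d}}.$$

Represent a price $\gamma$ by $u=U(1-\gamma)$, clipped to $[0,U]$. Let $\psi:[0,U]\to\mathbb R^d$ equal $z_k$ on the plateau $|u-4Gk|\le G$, for $k=0,\dots,K$. Let it be linear between plateaus and constant after the last one. Then $\|\psi(u)\|\le\sqrt2$, and each coordinate of $\psi$ is $1/G$-Lipschitz. For $\vartheta\in\mathbb R^d$, define

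$$h=\frac1{2d\bar\theta}\big(u\mathbf 1+G\psi(u),\ u\mathbf 1-G\psi(u),\ 0\big),\qquad
\theta(\vartheta)=\bar\theta\Big(\mathbf 1+\frac dG\vartheta,\ \mathbf 1-\frac dG\vartheta,\ \mathbf 1\Big),$$

where the last blocks have length $m-2d$. The consumption is then

$$x=h^T\theta(\vartheta)=u+\psi(u)^T\vartheta.\tag{5}$$

The remaining constants are

$$\tau=\lfloor T/K\rfloor,\quad \sigma_0=\frac\sigma{\sqrt\tau},\quad \Delta=\sigma_0\sqrt{\lambda/8},\quad W=10\sigma_0\sqrt q+2^\Lambda\Delta,\quad N=\frac{2T\Delta}G .$$

The parameter set is $\Theta=\{\theta(\vartheta):\|\vartheta\|\le W\}$. The quantity $\Delta$ is the margin that safety will force.

**Capacities.** Divide the first $K\tau$ steps into $K$ *blocks* of length $\tau$. Block $k=(b,v,\ell)$ belongs to period $b$ and to *track* $v$. Leftover steps belong to period $B$ and have capacity $0$.

All of a user's tracks are open in period 1, and a revision may close some of them permanently. The capacity in block $k$ is $4Gk$ if its track is open and $0$ otherwise. Thus $\mathcal C=\{0,4G,\dots,4GK\}^n$.

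**Proposition 1.** *This system satisfies Assumptions 1–3, and $\check x_i^t=c_i^t$. Moreover,*

$$\Delta\le W\le\frac G{4d},\qquad 2NW^2\le10^{-5}\sigma^2,\tag{6}$$

*and every $\theta\in\Theta$ satisfies*

$$\theta\ge\frac S{4\sqrt m}\mathbf 1,\qquad\|\theta-\bar\theta\mathbf 1\|\le\frac{\sigma}{2560\,Lm^2\iota^{3/2}},\qquad h(\Gamma)^T\theta\ge4GK.\tag{7}$$

*Proof:* Here $\lesssim$ hides universal constants that do not depend on $C$. We have $K\le m^{4/3}\Lambda\le T$, so $\tau\ge T/(2K)$. Therefore

$$\frac{T\sigma_0^2}{\sigma^2}\le2K,\qquad\frac{\sigma_0}G\lesssim\frac\sigma{LS}\frac{K^{3/2}}{\sqrt T},\qquad W\lesssim2^\Lambda\sigma_0\sqrt{m\lambda}.$$

Using $\Lambda^{5/2}\lesssim2^\Lambda$, $\lambda\le\iota$, $\sigma\le LS$ and (2), we obtain

$$\frac WG\lesssim\frac\sigma{LS}\cdot\frac1{Cm^{5/2}\iota^{3/2}},\qquad \frac{NW^2}{\sigma^2}\lesssim\frac{4^\Lambda m\lambda^{3/2}K^{5/2}}{\sqrt T}\lesssim\frac1C .$$

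For large $C$ this proves (6). It also proves the middle bound of (7), because $\|\theta(\vartheta)-\bar\theta\mathbf 1\|=S\sqrt d\,\|\vartheta\|/(2G)$.

Since $2d\le m\le4d$, (6) shows that every entry of $\theta$ is at least $3\bar\theta/4\ge S/(4\sqrt m)$, and that $\|\theta\|\le S/\sqrt2+S/8\le S$. Each entry of $h$ vanishes at $u=0$, is non-decreasing in $u$, and is at most $U/(d\bar\theta)$. Hence $\|h\|\le\sqrt{2d}\,U/(d\bar\theta)=L$.

Finally, (5) runs continuously from $0$ to at least $U-\sqrt2W\ge4GK$. Every capacity can therefore be met exactly, which is optimal. ∎

## IV. Safety and Regret Analysis

Regret will be measured in the following *passive* environment. Independently for each user, draw $\beta\sim N(0,\sigma_0^2I_q)$ conditioned on

$$A=\{\|\beta\|\le10\sigma_0\sqrt q\},$$

and set $\vartheta=(0,\beta)$. Before conditioning, $A$ has probability at least $0.99$ by Markov's inequality. At each revision, every open track independently stays open with probability $e^{-\eta}$, where $\eta=1/(100B)$. These capacities ignore the readings.

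Call a step *regular* for a user if $|u^t-c^t|\le G$, and *stray* otherwise. We first show that a safe mechanism rarely comes within $\Delta$ of the capacity unless it has made many stray steps.

**Theorem 1.** *Run a $\delta$-safe mechanism for the system of Section III in the passive environment. For a user $i$ and a block $k$, let $E_{i,k}$ be the event that, for this user:*

1. *the track of block $k$ is open during that block;*
2. *at most $N$ stray steps occur up to the end of the block;*
3. *some regular step of the block has $x_i^t>c_i^t-\Delta$.*

*Then $\Pr(E_{i,k})\le0.2$.*

We will shift the parameter so that consumption in block $k$ rises by $\Delta$. Ignoring scales and logarithms, (4) says that this moves the readings of earlier periods by about $\sigma_0/\sqrt q$. Over $Bq$ blocks, such a change would normally be detected. However, each $\beta_v$ is known only to within about $\sigma_0/\sqrt B$. By selectively closing a fraction $1/B$ of the tracks, a rule can move its conditional mean by about $\sigma_0/B^{3/2}$ at each revision. This hides the shift when $B^3\lesssim q$.

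To make this precise, fix the user and the block $k=(b^*,v^*,\ell^*)$. Keep all other users in the passive environment. Collect their parameters, noise and closures, together with the mechanism's coins, into an independent *seed*. Given the seed, our user's price is a function of its own past readings and announced capacities.

For our user, put $y^t=\bar x^t-u^t$. Let $s^t=2^{\ell-\Lambda}$ if $t$ is a regular step of an open block $(b,v,\ell)$, and let $s^t=0$ otherwise. Define the Gaussian density

$$\pi_{b,v}(\xi)\propto\exp\Big(-\frac{\xi^2}{2\sigma_0^2}-\sum_t\frac{(y^t-s^t\xi)^2}{2\sigma^2}\Big),$$

where the sum is over the steps of track $v$ in periods $1,\dots,b$. This density is computable from the history. For $b<B$, its inverse variance is at most $(1+4b/3)/\sigma_0^2\le2B/\sigma_0^2$.

Let $D=2^{\Lambda-\ell^*}\Delta$, so that $2D\le2^\Lambda\Delta$. Define $\phi^1,\dots,\phi^{b^*}\in\mathbb R^q$ by

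$$\phi^b_v=D\,g_{b,v}^Tg_{b^*,v^*}\quad(b<b^*),\qquad\phi^{b^*}=0 .$$

By (4), $|\phi^b_v|\le D/\sqrt q$. We compare four laws up to the end of period $b^*$. In each, our user's $\beta$ is drawn from $N(0,\sigma_0^2I_q)$ without conditioning.

- Under $P$, we take $\vartheta=(0,\beta)$ and the passive rule. We write $\beta^b=\beta$ for every $b$.
- Under $Q$, we take $\vartheta=(Dg_{b^*,v^*},\,\beta-\phi^1)$ and write $\beta^b=\beta-\phi^1+\phi^b$. After period $b<b^*$, each open track $v$ independently stays open with probability
$$\min\Big\{1,\ e^{-\eta}\,\frac{\pi_{b,v}(\beta^{b+1}_v)}{\pi_{b,v}(\beta^b_v)}\Big\}.\tag{8}$$
Any later revisions are passive.
- The simplified laws $P'$ and $Q'$ are obtained from $P$ and $Q$ by generating the readings in each block $(b,v,\ell)$ as $y^t=s^t\beta_v^b+\mu^t$, and in leftover steps as $y^t=\mu^t$.

For each fixed $\beta\in A$, the law $Q$ is a legitimate environment. Indeed, $\|\vartheta\|\le2D+\|\beta\|\le W$, and (8) is a function of the history. By (4) and (5), a regular step in a block $(b,v,\ell)$ with $b\le b^*$ has

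$$x^t=u^t+s^t\beta^b_v\ \text{ under }P,\qquad x^t=u^t+s^t\beta^b_v+s^tD\,\mathbb 1\{(b,v)=(b^*,v^*)\}\ \text{ under }Q.\tag{9}$$

Define the *state* in period $b$ to consist of the seed, our user's history, and the values $\beta_v^b$ for the open tracks $v$.

**Lemma 1.** *The laws of the state at the end of period $b^*$ under $P'$ and $Q'$ are within total variation distance $0.01$.*

*Proof:* Under both laws the state is a Markov chain, since the value of a closed track is never used again. The initial laws agree because $\beta^1=\beta$. The transitions within periods also agree, so only the revisions differ. We may thus assume $B\ge2$.

Applying a common kernel cannot increase total variation distance. By the triangle inequality, it suffices to apply the two revision kernels to the $P'$-law of the state at the end of period $b$, and to sum the resulting distances over $b<b^*$.

Under $P'$, prices and closures contribute likelihood factors that do not involve $\beta$. Given the seed and history, the $\beta_v$ are therefore independent with densities $\pi_{b,v}$. Both kernels act independently on the tracks.

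Fix an open track, and write $\pi=\pi_{b,v}$ and $\varphi=\phi_v^{b+1}-\phi_v^b$. The sub-probability density of staying open with new value $\xi$ is

$$e^{-\eta}\pi(\xi)\ \text{ for the passive kernel},\qquad\min\{\pi(\xi-\varphi),\,e^{-\eta}\pi(\xi)\}\ \text{ for (8)}.$$

In both cases the remaining mass lies on the single outcome "closed". The distance for this track is thus

$$\int\big(e^{-\eta}\pi(\xi)-\pi(\xi-\varphi)\big)_+d\xi\ \le\ \Pr_{\xi\sim\pi}\Big(\log\frac{\pi(\xi)}{\pi(\xi-\varphi)}>\eta\Big).\tag{10}$$

This is zero if $\varphi=0$. Otherwise the log-ratio has law $N(r^2/2,r^2)$, where $r^2$ is $\varphi^2$ times the inverse variance of $\pi$. By (3),

$$r^2\le\frac{4D^2}q\cdot\frac{2B}{\sigma_0^2}\le\frac{B4^\Lambda\lambda}{4q}\le\frac3{CB^2\log m}.$$

For large $C$, we have $r^2\le\eta$ and $\eta^2/(8r^2)\ge4\log m$. Then (10) is at most $e^{-\eta^2/(8r^2)}\le m^{-4}$. Summing over tracks and revisions gives at most $Bq\,m^{-4}\le0.01$. ∎

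The next lemma is a standard change of measure.

**Lemma 2.** *Let $\mathbb P_1,\mathbb P_2$ be laws of a sequential experiment with conditionally Gaussian readings of variance $\sigma^2$. Suppose they differ only in the conditional means of the readings, by predictable amounts $\kappa^t$. If an event $F$ is determined by step $t_0$ and $\sum_{t\le t_0}(\kappa^t)^2\le H\sigma^2$ on $F$, then*

$$\mathbb P_1(F)\le\mathbb P_2(F)+\sqrt{(e^H-1)\,\mathbb P_2(F)}.$$

*Proof:* Replace $\kappa^t$ by zero from the first step at which the running sum would exceed $H\sigma^2$. Let $Z$ be the likelihood ratio, relative to $\mathbb P_2$, of these truncated shifts up to $t_0$. Then $\mathbb P_1(F)=\mathbb E_2[Z\mathbb 1_F]$ and $\mathbb E_2Z=1$. Also, $Z^2$ is at most $e^H$ times the likelihood ratio of the doubled shifts, so $\mathbb E_2Z^2\le e^H$. Apply Cauchy–Schwarz to $\mathbb E_2[(Z-1)\mathbb 1_F]$. ∎

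*Proof of Theorem 1:* Let $E$ be the event in the theorem with $x_i^t$ replaced by $u^t+s^t\beta^{b^*}_{v^*}$. It is determined by the state in Lemma 1. By (9), it coincides with $E_{i,k}$ under $P$.

In regular steps of block $k$ with an open track, $s^tD=\Delta$. Hence (9) shows that $E$ implies a constraint violation under $Q$. Safety gives $Q(E\cap A)\le\delta$.

Next compare $Q'$ with $Q$ up to the end of block $k$, regarding $\beta$ as drawn at time zero. On $A$, the means differ by at most $\sqrt2W$ in a stray step. In regular steps they differ only in the blocks $(b^*,v^*,\ell)$ with $\ell\le\ell^*$, and there by $2^{\ell-\ell^*}\Delta$. On $E\cap A$, the squared differences therefore sum to at most

$$2NW^2+\tfrac43\tau\Delta^2\le(10^{-5}+\lambda/6)\sigma^2\le\lambda\sigma^2/5 .$$

Lemma 2 gives $Q'(E\cap A)\le\delta+\delta^{2/5}\le0.17$. Thus $Q'(E)\le0.18$, and Lemma 1 gives $P'(E)\le0.19$.

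Finally, $P$ and $P'$ differ only in stray steps. Lemma 2 with $H=10^{-5}$ gives $P(E\cap A)\le0.192$. Hence $P(E\mid A)\le0.2$. ∎

We now convert the forced margin into regret.

**Theorem 2.** *Let $m\ge18$, $\delta\le0.01$ and $0<\sigma\le LS$, and let (2) and (3) hold. For every mechanism that is $\delta$-safe for the system of Section III, there are parameters and a deterministic capacity sequence such that, with independent Gaussian noise and probability at least $1/2$,*

$$R_T\ge\frac1{28}\,nM\sigma\sqrt{B\,m\,\Lambda\,T\log(1/\delta)}.$$

*Proof:* Work in the passive environment. Call a pair $(i,k)$ *cheap* if block $k$ is closed for user $i$ or $E_{i,k}$ occurs. A block is closed with probability at most $\eta B=0.01$, so each pair is cheap with probability at most $0.21$. By Markov's inequality and safety, with probability at least $1-0.42-0.01>1/2$, no constraint is violated and at least $nK/2$ pairs are not cheap.

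On this event, each term $M(c_i^t-x_i^t)$ of the regret is non-negative. By (5) and (6), a stray step has

$$c_i^t-x_i^t\ge G-\sqrt2W\ge G/2\ge\Delta .$$

A user with more than $N$ stray steps therefore contributes at least $MNG/2=MT\Delta\ge MK\tau\Delta$. For any other user, every step of a block that is not cheap contributes at least $M\Delta$. In both cases, the user contributes at least $M\tau\Delta$ for each block that is not cheap. Using $\tau\ge T/(2K)$ and $K\ge Bm\Lambda/12$,

$$R_T\ge\tfrac12nMK\tau\Delta\ge\tfrac18nM\sigma\sqrt{KT\lambda}\ge\tfrac1{28}nM\sigma\sqrt{Bm\Lambda T\lambda}.$$

The parameters and the passive closures can be drawn before the first step. Some fixed realization of them retains probability at least $1/2$. ∎

## V. Restarted Price Response Algorithm

The factor $\sqrt B$ in Theorem 2 is what one would pay for treating the periods as unrelated problems. We now show that this strategy attains the bound on the following class of systems. The class allows arbitrary monotone bases, utilities and coupled constraints.

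**Assumption 4** (calibration). *There are known vectors $\theta_i^0$ and a known $\underline\theta>0$ such that every $\theta\in\Theta_i$ satisfies*

$$\theta\ge\underline\theta\mathbf 1,\qquad\|\theta-\theta_i^0\|\le\rho:=\min\Big\{\frac\sigma L,\ \frac{\underline\theta}{640\,m\iota^{3/2}}\Big\}.$$

*Moreover, the price floors do not bind: if $x\ge0$ satisfies the constraints for some $c\in\mathcal C$, then $x_i\le h_i(\Gamma_i)^T\theta$ for all $i$ and all $\theta\in\Theta_i$.*

The required accuracy $\rho$ depends on $T$ only logarithmically. By (7) and $\sigma\le LS$, the system of Section III is calibrated, with $\theta_i^0=\bar\theta\mathbf 1$ and $\underline\theta=S/(4\sqrt m)$.

Under Assumption 4, an optimal $\check x^t$ can be computed from $c^t$ alone. It remains to find prices that induce it. We use the pessimistic pricing step of [1], with restarts and a confidence radius that has no factor $\sqrt m$.

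**Algorithm 1** Restarted Price Response Algorithm

**Input:** A calibrated system, $\nu=\sigma^2/\rho^2$ and $\alpha=4\sigma\sqrt\iota$.

For $t=1,\dots,T$:

1. Maximize $\sum_if_i(x_i)$ over $x\ge0$ subject to (1), with a fixed tie-breaking rule, to obtain $\check x^t$.
2. For each user, summing only over earlier steps $s$ of the current period, compute
$$V=\nu I+\sum_sh_i(\gamma_i^s)h_i(\gamma_i^s)^T,\qquad\hat\theta=V^{-1}\Big(\nu\theta_i^0+\sum_sh_i(\gamma_i^s)\bar x_i^s\Big).$$
3. Post the largest $\gamma\in[\Gamma_i,\bar\gamma_i]$ satisfying
$$h_i(\gamma)^T\hat\theta+\alpha\|h_i(\gamma)\|_{V^{-1}}\ge\check x_i^t,\tag{11}$$
or post $\bar\gamma_i$ if there is none. Observe $\bar x_i^t$.

**Theorem 3.** *Let Assumptions 1–4 hold. For every capacity rule with $B$ periods, with probability at least $1-\delta$, Algorithm 1 satisfies all the constraints (1) and*

$$R_T\le23\,nM\sigma\sqrt{BmT\,\log(1+T/m)\,\log(6nmT/\delta)}.$$

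*Proof outline:* Within a period, the features at the optimal prices are fixed, so their least-squares confidence intervals need no factor $\sqrt m$. Monotonicity and positivity imply that a small consumption gap forces the posted feature to be close to the optimal one. An induction then shows that the actual regression stays close to the fixed one. Appendix A gives the full proof.

To combine the bounds, let $\mathcal R_B$ be the minimax regret over calibrated systems with $B$ periods. That is, $\mathcal R_B$ is the infimum of the values $R$ for which every such system has a $\delta$-safe mechanism with $\Pr(R_T\le R)\ge1-\delta$ in every environment.

**Corollary 1.** *Let $L=S=\sigma=M=1$, $\delta=1/T$, $m\ge18$ and $T\ge\max(n,m^{12},T_0)$, where $T_0$ is a universal constant.*

1. *Without revisions, $\mathcal R_1=\Theta(n\sqrt{mT}\log T)$.*
2. *Fix $\varepsilon\in(0,1/12]$. If $T\le m^{1/\varepsilon}$, $B\le m^{1/3-\varepsilon}$ and $m\ge m_0(\varepsilon)$, then $\mathcal R_B=\Theta(n\sqrt{BmT}\log T)$, with constants depending only on $\varepsilon$.*
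3. *For some $B\le m^{1/3}$, we have $\mathcal R_B=\Omega(nm^{2/3}\sqrt T)$.*

*The lower bounds also hold for the larger class of all systems satisfying Assumptions 1–3.*

*Proof:* Here $\lambda=\log T$ and $\iota=\Theta(\log T)$, so Theorem 3 gives the upper bounds. Since $\sqrt T/m^5\ge T^{1/12}$, condition (2) holds whenever $8^\Lambda\le T^{1/13}$ and $T_0$ is large. We apply Theorem 2 three times.

For part 1, take $\Lambda=\lfloor\frac1{13}\log_8T\rfloor$.

For part 2, take $\Lambda=\lfloor\varepsilon\log_4m\rfloor$, which is of order $\log T$. Then $8^\Lambda\le m^{1/8}$ and $B^34^\Lambda\le m^{1-2\varepsilon}$, so (2) and (3) hold for large $m$.

For part 3, take $\Lambda=1$ and $B=\max\{1,\lfloor(m/(4C\lambda\log m))^{1/3}\rfloor\}$. Then (3) holds, and $B\lambda=\Omega(m^{1/3})$ because $\lambda\ge\log m$. ∎

Algorithm 1 never reads future capacities. Run without restarts, it therefore achieves the rate in part 1 on any fixed capacity sequence, including the one in Theorem 2. The extra factor $\sqrt B$ comes entirely from having to be safe in case the capacities are reacting.

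## VI. Conclusion

At failure probability $1/T$, and for $m\ge18$ and large $T$, the regret bound of [1] is optimal in $n$ and $T$. No mechanism that shares its robustness to capacity revisions can reduce its exponent of $m$ below $2/3$. For calibrated systems with polynomial horizon $T\ge m^{12}$ and at most $m^{1/3-\varepsilon}$ periods, the minimax regret is $\Theta(n\sqrt{BmT}\log T)$, and restarting attains it.

Two questions remain open. For unrestricted revisions, we have only located the optimal exponent of $m$ between $2/3$ and $1$. We also have not proved the matching upper bound without calibration. Finally, our lower bounds use a constructed basis and an unknown revision rule, so particular bases or known physical rules may allow smaller regret.

## Appendix

### A. Proof of Theorem 3

Fix a user and a period, drop the user index, and number the steps from the start of the period. By Assumption 4 and continuity, there is a price $\check\gamma^t\in[\Gamma,\bar\gamma]$ that induces $\check x^t$. Take the largest such price, and write

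$$h_t=h(\gamma^t),\qquad\check h_t=h(\check\gamma^t),\qquad w_t=h_t-\check h_t,\qquad r_t=\check x^t-x^t .$$

The vectors $\check h_t$ are determined at the start of the period. By monotonicity, all entries of $w_t$ have the same sign. Hence

$$\|w_t\|\le\|w_t\|_1\le|r_t|/\underline\theta.\tag{12}$$

Let $V_t=\nu I+\sum_{s<t}h_sh_s^T$, and define $\check V_t$ in the same way from the $\check h_s$. Put $\kappa=\sqrt{2m\iota}$ and $\omega=1/(20\kappa)$.

We use the elliptical potential lemma [8, Lemma 11]. For any sequence of at most $T$ vectors with $\|h_t\|\le L$, and for $\nu\ge L^2$, it gives

$$\sum_t\|h_t\|^2_{V_t^{-1}}\le2m\log(1+T/m)\le2m\iota.\tag{13}$$

Here $\nu\ge L^2$ holds because $\rho\le\sigma/L$.

*Concentration.* Let $\xi_s$ be predictable weights, and let $\Xi$ be determined at the start of the period. By Assumption 2 and the exponential supermartingale bound,

$$\Pr\Big(\Big|\sum_{s<t}\xi_s\mu^s\Big|>\sigma\sqrt{2\iota\,\Xi}\ \text{ and }\ \sum_{s<t}\xi_s^2\le\Xi\Big)\le2e^{-\iota}.$$

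Apply this once for (14), to each coordinate of $\check V_t^{-1/2}\sum_{s<t}\check h_s\mu^s$ for (15), and to each coordinate of $\sum_{s<t}w_s\mu^s$ for (16):

$$\Big|\check h_t^T\check V_t^{-1}\sum_{s<t}\check h_s\mu^s\Big|\le\sigma\sqrt{2\iota}\,\|\check h_t\|_{\check V_t^{-1}},\tag{14}$$

$$\Big\|\sum_{s<t}\check h_s\mu^s\Big\|_{\check V_t^{-1}}\le\sigma\kappa,\tag{15}$$

$$\sum_{s<t}\|w_s\|^2\le\omega^2\nu\ \Longrightarrow\ \Big\|\sum_{s<t}w_s\mu^s\Big\|\le\sigma\kappa\omega\sqrt\nu.\tag{16}$$

These statements hold for all users and steps except with probability $nT(4m+2)e^{-\iota}\le\delta$. Assume from now on that they hold.

*Induction.* We claim that

$$0\le r_t\le4\alpha\|h_t\|_{V_t^{-1}}.\tag{17}$$

Suppose this is true at the earlier steps of the period. By (12), (13) and the definition of $\rho$,

$$\sum_{s<t}\|w_s\|^2\le\frac{512\,\sigma^2m\iota^2}{\underline\theta^2}\le\frac{\sigma^2}{800\,m\iota\rho^2}=\omega^2\nu .$$

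Write $V=V_t$ and $\check V=\check V_t$. For every vector $a$, the triangle inequality gives

$$\big|\|a\|_V-\|a\|_{\check V}\big|\le\Big(\sum_{s<t}(w_s^Ta)^2\Big)^{1/2}\le\omega\|a\|_{\check V}.$$

Therefore

$$(1-\omega)^2\check V\preceq V\preceq(1+\omega)^2\check V.\tag{18}$$

The estimation error and its fixed-design counterpart are

$$e=\hat\theta-\theta^*=V^{-1}\Big(\nu(\theta^0-\theta^*)+\sum_{s<t}h_s\mu^s\Big),\qquad\check e=\check V^{-1}\Big(\nu(\theta^0-\theta^*)+\sum_{s<t}\check h_s\mu^s\Big).$$

We have $\|\nu(\theta^0-\theta^*)\|_{\check V^{-1}}\le\sqrt\nu\rho=\sigma$, so (15) gives $\|\check e\|_{\check V}\le2\sigma\kappa$. Also,

$$V(e-\check e)=\sum_{s<t}w_s\mu^s-(V-\check V)\check e .$$

By (16) and (18),

$$\|e-\check e\|_{\check V}\le(1-\omega)^{-2}\big(\sigma\kappa\omega+3\omega\cdot2\sigma\kappa\big)\le\sigma .$$

Combining these bounds with (14) and (18) yields

$$|\check h_t^Te|\le\sigma(\sqrt{2\iota}+2)\|\check h_t\|_{\check V^{-1}}\le\alpha\|\check h_t\|_{V^{-1}},\qquad\|e\|\le3\kappa\rho.\tag{19}$$

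The first bound in (19) shows that $\check\gamma^t$ satisfies (11). Hence $\gamma^t\ge\check\gamma^t$, and $r_t\ge0$ by monotonicity.

Moreover, (11) is an equality at $\gamma^t$. If $\gamma^t<\bar\gamma$, this follows from continuity and maximality. If $\gamma^t=\bar\gamma$, both sides are zero. Using (19), the bound $\alpha/\sqrt\nu\le3\kappa\rho$, and then (12),

$$r_t=h_t^Te+\alpha\|h_t\|_{V^{-1}}\le2\alpha\|h_t\|_{V^{-1}}+6\kappa\rho\|w_t\|\le2\alpha\|h_t\|_{V^{-1}}+\frac{r_t}2 .$$

This proves (17).

*Safety and regret.* Since $x_i^t\le\check x_i^t$ and $a_{ji}\ge0$, all constraints hold. By (13), (17) and Cauchy–Schwarz, one user's gaps in a period of length $T_b$ sum to at most $4\alpha\sqrt{2mT_b\log(1+T/m)}$. Since $\sum_b\sqrt{T_b}\le\sqrt{BT}$, Assumption 3 gives

$$R_T\le16\sqrt2\,nM\sigma\sqrt{BmT\,\iota\log(1+T/m)},$$

which proves the theorem. ∎
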